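# A short proof of a corrected selection theorem for high-dimensional generalized linear models with block-missing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Feng, and Song (2023) impute missing blocks of covariates from an estimated precision matrix and then fit a Lasso-penalized generalized linear model. Their main theorem asserts sign consistency and an $\ell_2$ error of order $\sqrt{s\log p/n}$. We show that it is false as printed, and we give a short proof of a corrected version with the same two conclusions. We make three corrections, none of which can be dropped: a small irrepresentable constant, a bound on the imputation bias in every coordinate, and, for the signs only, a minimum signal strength. We also require bounded covariate variances, suitable tuning, and uniformity of the regularity conditions over neighborhoods of specified radii. The failure probability of the pilot covariance estimator enters our probability bound. The key argument is a single Newton step taken at a maximizer. It needs no third derivative, fixed-point theorem, or solution path.

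**KEYWORDS** block-wise missingness, irrepresentable condition, Lasso, Newton step, sign consistency

## 1 | INTRODUCTION

When data from several sources are merged, whole groups of covariates are often unavailable for whole groups of subjects. Yu et al. (2020) and Xue and Qu (2021) studied sparse linear regression with such data. He, Feng, and Song (2023), henceforth HFS, treated the generalized linear model (GLM). Their main result, Theorem 2, states that the Lasso applied to an imputed design recovers the signs of the coefficients and attains the usual estimation rate.

The standard route to such a result is the primal-dual witness method (Wainwright, 2009). One solves the Lasso on the true support and then checks that the gradient is small off the support. In a linear model, the irrepresentable condition of Zhao and Yu (2006) makes this check immediate. In a GLM the Hessian varies, and the literature deals with this in two ways. Fan and Lv (2011), Lee et al. (2015), and Li et al. (2015) freeze the Hessian at the true parameter and bound a Taylor remainder. This requires a third-derivative or Lipschitz bound, together with a restriction such as $s\lambda$ being small, and HFS assume neither. Huang and Zhang (2012), the closest earlier work, assume irrepresentability throughout a neighborhood, as HFS do. They construct a path of restricted Lasso solutions, use an oracle inequality to keep it in the neighborhood, and differentiate the optimality conditions along it.

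We keep the witness and replace the remainder analysis, or the path, by one elementary lemma. The lemma compares two maps by taking a Newton step at a point where the desired inequality is most violated. It uses only compactness and the definition of a derivative, and it gives both the $\ell_\infty$ error bound and the bound off the support. Perturbing a penalized extremum is a classical device, familiar from Ekeland (1974). The resulting deterministic guarantee is of the same kind as that of Huang and Zhang (2012); what we offer is the shorter argument.

This note makes three contributions. First, it shows that the printed theorem is false, so that no proof of it at its literal strength exists. Second, it proves both conclusions under Corrections A–C and Conventions (i)–(iii) of Section 3. Counterexamples show that none of the three corrections can be omitted, but we do not claim that the conventions are the weakest possible. Third, it proves the required bound for the precision matrix directly, so that no result of HFS is used. We did not have access to their supporting information, and all our comparisons refer to the published article.

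Section 2 describes the estimator and the idea of the proof. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

For a matrix, $\|\cdot\|_q$ is the operator norm induced by $\ell_q$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Scalar functions act on vectors coordinatewise.

### 2.1 | Background and problem setup

The complete $n\times p$ design $X$ has independent centered rows with covariance $\Sigma\succ0$, and $\Theta^*=\Sigma^{-1}$. The response $Y$ follows a canonical GLM with cumulant function $b\in C^2(\mathbb R)$ and coefficient vector $\beta^*$. The support $S$ of $\beta^*$ has size $s$, with $1\le s<p$. Put
$$\mu=b',\qquad H(\eta)=\operatorname{diag}\{b''(\eta)\},\qquad e=Y-\mu(X\beta^*).$$

The subjects fall into groups. In group $r$, the covariates in $o(r)$ are observed and those in $m(r)$ are missing. Every pair of covariates is jointly observed at least $N_{\min}$ times. For $\Theta\succ0$, let $\tilde X=\tilde X(\Theta)$ be the design in which each missing block is filled with $-X_{o(r)}\Theta_{o(r),m(r)}\Theta_{m(r),m(r)}^{-1}$.

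### 2.2 | The estimator

Let $\tilde\Sigma$ be a pilot estimate of $\Sigma$, and let $\hat\Sigma_+=C^\top C$ be a positive semidefinite matrix nearest to it in $\|\cdot\|_{\max}$. Draw an independent $B\times p$ standard Gaussian matrix $Z$ with $B>n$, and set $\Gamma=B^{-1}C^\top Z^\top ZC$. For each $j$, compute
$$\hat v\in\arg\min_{v:\,v_j=1}\{v^\top\Gamma v+\lambda_\theta\|v\|_1\},\qquad \tilde\Theta_{\cdot j}=\hat v/(\hat v^\top\Gamma\hat v).\tag{1}$$
These are formulas (6) and (7) of HFS, with $v_{-j}=-\theta^{(j)}$. Let $\hat\Theta$ be a symmetric matrix nearest to $\tilde\Theta$ in $\|\cdot\|_1$, and let $\hat X=\tilde X(\hat\Theta)$. The estimator $\hat\beta$ minimizes
$$Q(\beta)=n^{-1}\{\mathbf 1^\top b(\hat X\beta)-Y^\top\hat X\beta\}+\lambda\|\beta\|_1 .\tag{2}$$

### 2.3 | Why a Newton step helps

Write $u^*=\beta^*_S$. For $u\in\mathbb R^s$, define
$$\Phi(u)=n^{-1}\tilde X^\top\{\mu(\tilde X_Su)-\mu(\tilde X_Su^*)\},\qquad J(u)=\Phi'(u)=n^{-1}\tilde X^\top H(\tilde X_Su)\tilde X_S .$$
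Subscripts $S$ and $S^c$ select rows of $\Phi$ and $J$.

Optimality on the support controls $\Phi_S$, and the task is to control $\Phi_{S^c}$. The mean value theorem would produce an averaged Hessian, about which the irrepresentable condition says nothing directly. Moving in the Newton direction $-J_S^{-1}\Phi_S$ avoids the average. To first order it shrinks $\Phi_S$ proportionally, while $\Phi_{S^c}$ moves with velocity $-J_{S^c}J_S^{-1}\Phi_S$. This involves the irrepresentable matrix at a single point.

## 3 | THEORETICAL RESULTS

Let $\Lambda=\Lambda_{\min}(\Sigma)$, $\mathcal K=\Lambda_{\max}(\Sigma)/\Lambda$, and $\epsilon_n=\sqrt{\log p/N_{\min}}$. Let $k\ge1$ bound the number of nonzero off-diagonal entries in each column of $\Theta^*$, and put $M=\max_j\|\Theta^*_{\cdot j}\|_1/\Theta^*_{jj}$. The neighborhoods used by HFS are
$$\mathcal D^*=\{\Theta:\|\Theta-\Theta^*\|_2\le d_0^*\Lambda^{-2}\mathcal K^3\epsilon_n\},\qquad \mathcal B^*=\{\beta:\|\beta-\beta^*\|_\infty\le d_1^*\sqrt{\log p/n}\}.$$
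In our notation, their conditions are as follows.

**Condition 1.** $\Pr(\|\tilde\Sigma-\Sigma\|_{\max}\ge V_1\epsilon_n)\le V_2$, where $V_2\to0$.

**Condition 2.** For every $j$, we have $w^\top\Sigma_{-j,-j}w\ge m_{\min}\|w\|_2^2$ whenever $\|w_{T^c}\|_1\le7\|w_T\|_1$. Here $T$ is the support of $\Theta^*_{-j,j}$, and $0<m_{\min}\le\Lambda_{\max}(\Sigma)$.

**Condition 3.** $0<C_{b,\min}\le b''\le C_{b,\max}$.

HFS print $b$ for $b''$ here, but their Section 2.1 makes the meaning clear.

**Condition 4.** $\log p=O(N_{\min}^{\alpha})$ for some $\alpha\in(0,1)$, $\ \Lambda^{-2}k^3\mathcal K^3\epsilon_n/m_{\min}\to0$, and $kV_1\epsilon_n\to0$.

**Condition 5.** For $\Theta\in\mathcal D^*$ and $\beta\in\mathcal B^*$, the eigenvalues of $n^{-1}\tilde X_S^\top\tilde X_S$ lie in $[C_{\tilde X,\min},C_{\tilde X,\max}]\subset(0,\infty)$, and $\|J_{S^c}(\beta_S)J_S(\beta_S)^{-1}\|_\infty\le\nu_n$.

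**Condition 6.** For $\Theta\in\mathcal D^*$, we have $\|n^{-1}\tilde X^\top e\|_\infty\le\lambda/2$ with probability $1-O(p^{-c_e})$, and $\|n^{-1}\tilde X_S^\top e\|_\infty\le C_{\tilde X,e}\sqrt{\log n/n}$ with probability $1-O(n^{-c_e})$.

**Condition 7.** For $\Theta\in\mathcal D^*$, with probability $1-O(n^{-c_{\tilde x}})$, we have $\|n^{-1}\tilde X_S^\top(\tilde X_S-X_S)u^*\|_\infty\le C_{\tilde X,X}\sqrt{\log n/n}$ and
$$\sup_{\tilde\eta}\|n^{-1}\tilde X_S^\top H(\tilde\eta)(\tilde X_S-X_S)u^*\|_\infty\le\lambda/4,\tag{3}$$
where $\tilde\eta$ ranges over the segment joining $X_Su^*$ and $\tilde X_Su^*$.

Put $C_2=\min(c_e,c_{\tilde x})$. The printed theorem assumes Conditions 1–7, $\lambda=O(\sqrt{\log p/n})$, and $\nu_n\le C_{\tilde X,e}/8$. It asserts conclusions (a) and (b) of Theorem 2 below with probability $1-O(n^{-C_2})$.

To state the corrections, let $\kappa=C_{b,\min}C_{\tilde X,\min}$, so that $J_S(u)\succeq\kappa I$ for all $u$. Let $\gamma_n$ be an upper bound for $\|J_S(u)^{-1}\|_\infty$ over $\Theta\in\mathcal D^*$ and $\|u-u^*\|_2\le2\sqrt s\lambda/\kappa$, valid whenever the inequalities of Condition 5 hold. The choice $\gamma_n=\sqrt s/\kappa$ is always allowed. A similar quantity appears in Fan and Lv (2013).

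**Correction A.** $\nu_n\le1/8$.

**Correction B.** Inequality (3) holds with the leading factor $\tilde X_S^\top$ replaced by $\tilde X^\top$.

**Correction C.** $\min_{j\in S}|\beta_j^*|\ge2\gamma_n\lambda$.

Correction A is needed because Condition 6 stays true when $C_{\tilde X,e}$ is increased, so the printed bound only says that $\nu_n$ is bounded. Correction B extends the control of the imputation bias to the irrelevant covariates. Correction C is the usual minimum signal condition.

HFS leave several quantifiers and constants unspecified. We fix them by the following **conventions**.

(i) $V_1$ and $\max_j\Sigma_{jj}$ are bounded, and $\lambda_\theta=c_\theta M\epsilon_n$ for a sufficiently large constant $c_\theta$.

(ii) The inequalities in Conditions 5–7 hold simultaneously for all positive definite $\Theta\in\mathcal D^*$. Condition 5 is allowed to fail with probability $O(n^{-C_2})$.

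(iii) The radius of $\mathcal D^*$ is at least $216k\lambda_\theta/\Lambda^2$, and the radius of $\mathcal B^*$ is at least $2\gamma_n\lambda$.

When $M$ is bounded, the tuning in (i) has the order used by HFS. Convention (ii) is used only at $\Theta=\hat\Theta$. Convention (iii) holds if $d_0^*$ and $d_1^*$ are large multiples of $k^{3/2}$ and $\gamma_n$, respectively. For bounded $k$ and $\gamma_n$, it merely asks that these two constants be large enough. Otherwise it enlarges the neighborhoods. The precision matrix bound of HFS likewise contains a factor $k^3$ that is absent from the radius of $\mathcal D^*$. In the linear model, $J$ is constant and the requirement on $\mathcal B^*$ can be omitted.

**Theorem 1** (Estimation loss for $\hat\Theta$). *Assume Conditions 1, 2, and 4 and Convention (i). For large $n$, with probability at least $1-V_2-2p^{-c_e}$, the matrix $\hat\Theta$ is positive definite and*
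$$\|\hat\Theta-\Theta^*\|_2\le216k\lambda_\theta/\Lambda^2=O(\Lambda^{-2}k^{3/2}\mathcal K^{1/2}\epsilon_n).$$

Since $m_{\min}\le\mathcal K\Lambda$, this implies the rate $\Lambda^{-1}k^3\mathcal K^3\epsilon_n/m_{\min}$ in Theorem 1 of HFS, for the tuning in (i).

**Theorem 2** (Sign consistency and oracle inequality for $\hat\beta$). *Assume Conditions 1–7, Conventions (i)–(iii), Corrections A and B, and $0<\lambda\le c_\beta\sqrt{\log p/n}$. With probability at least $1-V_2-O(p^{-c_e}+n^{-C_2})$, the minimizer $\hat\beta$ is unique, $\hat\beta_{S^c}=0$, $\|\hat\beta-\beta^*\|_\infty\le7\gamma_n\lambda/4$, and the following hold.*

*(a) If Correction C also holds, then $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$.*

*(b) With $C_1=7c_\beta/(4C_{b,\max})$,*
$$\|\hat\beta-\beta^*\|_2\le\frac{7\sqrt s\,\lambda}{4\kappa}\le C_1C_{b,\min}^{-1}C_{b,\max}C_{\tilde X,\min}^{-1}\sqrt{s\log p/n}.$$

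The probability is $1-O(n^{-C_2})$, as printed in HFS, when $p\ge n$ and $V_2=O(n^{-C_2})$. The proof does not use $C_{\tilde X,\max}$, the second half of Condition 6, or the first half of Condition 7.

## 4 | COUNTEREXAMPLES

Each example satisfies the printed hypotheses, the conventions, and two of the three corrections. Examples 1 and 2 have no missing entries and satisfy the printed Condition 5 surely. They therefore refute the printed theorem however the quantifier over $\Theta$ is read. This section is not needed for the proofs.

Take $p=\lceil n^{1/4}\rceil$, $b(\eta)=\eta^2/2$, $e\sim N(0,I_n)$, and $\beta^*=(\tau,0,\dots,0)^\top$. Let $\xi$ be an $n\times p$ matrix of independent random signs, independent of $e$, with columns $\xi_j$. Let $\tilde\Sigma$ consist of the pairwise sample second moments. Put $\rho=\sqrt{\log n/n}$ and $\lambda=c\rho$, with $c$ a large constant, and let $\mathcal I$ be a fixed set of $\lfloor n/2\rfloor$ rows.

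By the Hoeffding and Gaussian tail bounds, outside an event of arbitrarily small polynomial probability, all $n^{-1}\xi_j^\top\xi_l$ with $j\ne l$ and all $n^{-1}\xi_j^\top e$ are $O(\rho)$. The same holds for the sums restricted to $\mathcal I$ or to its complement. We work on this event. Since $p\rho\to0$, we have $\|\xi\|_2=O(\sqrt n)$.

In all three examples, $k=1$, and $\Lambda^{-1}$ and $\mathcal K$ are $O(\log^2n)$. Conditions 1–4 therefore hold with $m_{\min}=\Lambda$. When nothing is missing, Condition 6 holds with some $C_{\tilde X,e}\ge24$, and Condition 7 and Correction B are trivial.

Write $h=\hat\beta-\beta^*$ and $z=n^{-1}\hat X^\top(Y-\hat X\beta^*)$. The optimality conditions for (2) say that $g=z-n^{-1}\hat X^\top\hat Xh$ satisfies $\|g\|_\infty\le\lambda$, and that $g_1=\lambda$ if $\hat\beta_1>0$.

### 4.1 | A weak signal

**Example 1** (Correction C omitted). Let $X=\xi$ be fully observed, and let $\tau=1/n$. The irrepresentable norm is at most $1$ surely, and it is $O(\rho)$ on our event. Since $\|n^{-1}X^\top Y\|_\infty\le\lambda/2+1/n<\lambda$, we get $\hat\beta=0$. Thus (a) fails with probability tending to one.

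### 4.2 | A large irrepresentable constant

**Example 2** (Correction A omitted). Let $X_2=2\xi_1+\xi_2/\log n$ and $X_j=\xi_j$ for $j\ne2$, all observed, and let $\tau=1$. Condition 5 holds surely with $\nu_n=3\le C_{\tilde X,e}/8$.

Suppose that $\|h\|_2\le L\lambda$ for a fixed $L$. Then $\hat\beta_1>0$, so $g_1=\lambda$, and
$$g_2=2g_1+(\log n)^{-1}n^{-1}\xi_2^\top(e-Xh)=2\lambda+o(\lambda).$$
This contradicts $|g_2|\le\lambda$, so (b) fails for every constant $C_1$. If (a) held, then $h$ would be supported on the first coordinate with $h_1=z_1-\lambda=O(\lambda)$, which has just been excluded. Both conclusions thus fail with probability tending to one.

### 4.3 | Imputation bias off the support

**Example 3** (Correction B omitted). Let $X=\xi$, let $X_{i1}$ be missing for $i\in\mathcal I$, and let $\tau=n^{1/8}$. Here $\Theta^*=I$. Uniformly over $\mathcal D^*$, the imputed block is $X_{\mathcal I,-1}a$ with $\|a\|_2=O(\rho)$, and hence $\|a\|_1=O(n^{1/8}\rho)$. It follows that
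$$n^{-1}\|\tilde X_1\|_2^2\to1/2,\qquad n^{-1}\tilde X_1^\top e=O(\rho),\qquad \max_{j\ge2}|n^{-1}X_j^\top\tilde X_1|=O(\rho).$$
This gives Conditions 5 and 6 with $\nu_n\to0$. The printed Condition 7 holds because
$$\tau n^{-1}\tilde X_1^\top(\tilde X_1-X_1)=\tau\,O(\|a\|_2^2+\rho\|a\|_1)=O(n^{1/4}\rho^2)=o(\rho).$$

Now condition on $e$, $Z$, and the observed covariates, which together determine $\hat X$. Then
$$z_2=\text{constant}+\frac\tau n\sum_{i\in\mathcal I}X_{i2}X_{i1},$$
and the sum consists of independent signs. Each of its values has probability $O(n^{-1/2})$. Hence, for every fixed $L$,
$$\Pr(|z_2|\le L\lambda)=O\{n^{-1/2}(1+n\lambda/\tau)\}\to0.$$
By Theorem 1, $\hat\Theta\in\mathcal D^*$ with probability tending to one. In that case $\|\hat X\|_2=O(\sqrt n)$, so $|z_2|\le\lambda+O(\|h\|_2)$. Thus (b) fails with probability tending to one. Since $z_1=O(\rho)$, conclusion (a) would force $\|h\|_2=O(\lambda)$, so it fails too.

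With $\tau=1$ instead, the same estimates verify all three corrections for large $c$. Theorem 2 is therefore not vacuous in the presence of missing blocks.

## 5 | CONCLUSION

The main theorem of HFS cannot be proved as printed. Under Corrections A–C and Conventions (i)–(iii), both of its conclusions follow from a standard nodewise Lasso bound and one Newton step. As in HFS, Conditions 5–7 are assumed rather than derived from a sampling model. We have not determined whether the radii in Convention (iii) can be reduced when $k$ or $\gamma_n$ diverges.

## APPENDIX: PROOFS

### A.1 | Proof of Theorem 1

The argument is the usual basic inequality (Bickel et al., 2009), applied to nodewise regression (Meinshausen & Bühlmann, 2006). The projection step follows Datta and Zou (2017), and the symmetrization follows Yuan (2010).

Since $\Sigma\succeq0$, we have $\|\hat\Sigma_+-\Sigma\|_{\max}\le2\|\tilde\Sigma-\Sigma\|_{\max}\le2V_1\epsilon_n$ outside an event of probability $V_2$. Given such data, $\Gamma_{jl}$ has mean $(\hat\Sigma_+)_{jl}$ and is an average of $B\ge N_{\min}$ independent products of centered Gaussians with bounded variances. By Bernstein's inequality, it deviates from its mean by more than $t\in(0,1)$ with probability at most $2e^{-c'Bt^2}$, for a constant $c'>0$ (Vershynin, 2018, Section 2.8). A union bound gives a constant $c_0$ such that
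$$\|\Gamma-\Sigma\|_{\max}\le\delta:=c_0\epsilon_n$$
with probability at least $1-V_2-2p^{-c_e}$. Take $c_\theta\ge4c_0$, so that $\lambda_\theta\ge4M\delta$.

Fix $j$, and put $\sigma^2=1/\Theta^*_{jj}\in[\Lambda,\mathcal K\Lambda]$ and $v=\sigma^2\Theta^*_{\cdot j}$. Then $(\Sigma v)_{-j}=0$, $v^\top\Sigma v=\sigma^2$, and
$$1\le\|v\|_1^2\le2k\|v\|_2^2\le2k\sigma^2/\Lambda.\tag{4}$$
In particular, $M\le\sqrt{2k\mathcal K}$. Set $\omega=k\lambda_\theta/\Lambda$. Condition 4 and $m_{\min}\le\mathcal K\Lambda$ give $k^3\mathcal K^2\epsilon_n/\Lambda^3\to0$. As $\Lambda$ is bounded, it follows that $\mathcal K\omega\to0$ and $k\delta/\Lambda\to0$.

Let $\Delta=\hat v-v$, so that $\Delta_j=0$, and let $T=\operatorname{supp}(v)\setminus\{j\}$. Because $\Delta^\top\Sigma v=0$, we have $|2\Delta^\top\Gamma v|\le\lambda_\theta\|\Delta\|_1/2$. Comparing $\hat v$ with $v$ in (1) yields
$$0\le\Delta^\top\Gamma\Delta\le\tfrac12\lambda_\theta(3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1).$$
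Hence $\|\Delta\|_1\le4\|\Delta_T\|_1\le4\sqrt k\|\Delta\|_2$, and
$$\{\Lambda/(16k)-\delta\}\|\Delta\|_1^2\le\Delta^\top\Gamma\Delta\le\tfrac32\lambda_\theta\|\Delta\|_1 .$$
For large $n$, this gives $\|\Delta\|_1\le48\omega\le1$.

Expanding $\hat\sigma^2=\hat v^\top\Gamma\hat v$ around $v$, we obtain
$$|\hat\sigma^2-\sigma^2|\le\delta\|v\|_1^2+2\lambda_\theta\|\Delta\|_1\le3\lambda_\theta\|v\|_1.$$
By (4), $\|v\|_1|\hat\sigma^2-\sigma^2|/\sigma^2\le6\omega$. Thus $\hat\sigma^2\ge\Lambda/2$ for large $n$, and
$$\Big\|\frac{\hat v}{\hat\sigma^2}-\frac v{\sigma^2}\Big\|_1\le\frac{48\omega+6\omega}{\hat\sigma^2}\le\frac{108\,\omega}\Lambda .$$
This holds for every column, so $\|\tilde\Theta-\Theta^*\|_1\le108\omega/\Lambda$. Since $\Theta^*$ is symmetric, symmetrization at most doubles the error. Therefore
$$\|\hat\Theta-\Theta^*\|_2\le\|\hat\Theta-\Theta^*\|_1\le216\omega/\Lambda.$$
For large $n$ this is less than $1/(\mathcal K\Lambda)=\Lambda_{\min}(\Theta^*)$, so $\hat\Theta\succ0$. ∎

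### A.2 | Proof of Theorem 2

**Lemma 1** (Newton step). *Let $F:\mathbb R^s\to\mathbb R^s$ and $G:\mathbb R^s\to\mathbb R^q$ be differentiable, and suppose that $G$ vanishes wherever $F$ does. Suppose that $\mathcal U=\{u:\|F(u)\|_\infty\le\ell\}$ is nonempty and bounded, and that on $\mathcal U$ the matrix $F'$ is invertible with $\|G'(F')^{-1}\|_\infty\le\nu$. Then $\|G\|_\infty\le\nu\|F\|_\infty$ on $\mathcal U$.*

*Proof.* Fix $\nu'>\nu$, and let $u$ maximize $D=\|G\|_\infty-\nu'\|F\|_\infty$ over the compact set $\mathcal U$. Suppose that $w=F(u)\ne0$, and put $u_t=u-tF'(u)^{-1}w$. As $t\downarrow0$,
$$F(u_t)=(1-t)w+o(t),\qquad \|G(u_t)-G(u)\|_\infty\le t\nu\|w\|_\infty+o(t).$$
So for small $t$ we have $u_t\in\mathcal U$ and $D(u_t)\ge D(u)+t(\nu'-\nu)\|w\|_\infty+o(t)>D(u)$, a contradiction. Hence $F(u)=0$, so $G(u)=0$ and $\max_{\mathcal U}D=0$. Now let $\nu'\downarrow\nu$. ∎

*Proof of Theorem 2.* By Theorem 1 and Conventions (ii) and (iii), with the stated probability the inequalities of Conditions 5–7 and Correction B hold for $\tilde X=\hat X$. Fix such an outcome. Write $(u,0)$ for the vector equal to $u$ on $S$ and to zero elsewhere.

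The smooth part of $Q$ has gradient $\Phi(u)-z$ at $(u,0)$, where
$$z=n^{-1}\hat X^\top\{Y-\mu(\hat X_Su^*)\}=n^{-1}\hat X^\top e-\int_0^1n^{-1}\hat X^\top H(\eta_t)(\hat X_S-X_S)u^*\,dt$$
and $\eta_t=(1-t)X_Su^*+t\hat X_Su^*$. Condition 6 and Correction B give $\|z\|_\infty\le3\lambda/4$.

Let $\mathcal U=\{u:\|\Phi_S(u)\|_\infty\le7\lambda/4\}$. Since $J_S\succeq\kappa I$, we have $\kappa\|u-u^*\|_2^2\le(u-u^*)^\top\Phi_S(u)$. So $u^*$ is the only zero of $\Phi_S$, and
$$\|u-u^*\|_2\le7\sqrt s\,\lambda/(4\kappa)\qquad(u\in\mathcal U).\tag{5}$$
Lemma 1 with $F=\Phi_S$ and $G(u)=u-u^*$ gives
$$\|u-u^*\|_\infty\le7\gamma_n\lambda/4\qquad(u\in\mathcal U).\tag{6}$$
Thus $(u,0)\in\mathcal B^*$ for all $u\in\mathcal U$, and Condition 5 applies throughout $\mathcal U$. Lemma 1 with $G=\Phi_{S^c}$ and $\nu=1/8$ now gives
$$\|\Phi_{S^c}(u)\|_\infty\le7\lambda/32\qquad(u\in\mathcal U).\tag{7}$$

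Let $\hat u$ be the unique minimizer of the strongly convex function $u\mapsto Q((u,0))$, and put $g=z-\Phi(\hat u)$. Optimality says that $g_S$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat u$. In particular $\|g_S\|_\infty\le\lambda$, so $\hat u\in\mathcal U$. By (7), $\|g_{S^c}\|_\infty\le3\lambda/4+7\lambda/32=31\lambda/32$. Convexity of the smooth part of $Q$ then gives, for every $\beta$,
$$Q(\beta)-Q((\hat u,0))\ge\big\{\lambda\|\beta_S\|_1-\lambda\|\hat u\|_1-g_S^\top(\beta_S-\hat u)\big\}+\frac\lambda{32}\|\beta_{S^c}\|_1\ge\frac\lambda{32}\|\beta_{S^c}\|_1 .$$
Hence $\hat\beta=(\hat u,0)$ is the unique minimizer of $Q$. Inequality (5) is (b). Inequality (6) is the $\ell_\infty$ bound, and together with Correction C it gives (a). ∎

*Remark.* If $\|z\|_\infty\le\vartheta\lambda$, the same proof works with $1+\vartheta$ in place of $7/4$ whenever $\vartheta+\nu_n(1+\vartheta)<1$. So any fixed bound $\nu_n\le\nu<1$ may replace $1/8$, provided Condition 6 and Correction B hold with a small enough fraction of $\lambda$. No bound above $1$ suffices, because Example 2 works with $2$ replaced by any constant greater than $1$.
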